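# Universal Online Convex Optimization with Horizon-Free Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal strategy of Zhang et al. (2025) runs existing online algorithms as black-box experts. For strongly convex and exp-concave functions it matches the best expert up to an additive term proportional to $\log\log T$. For general convex functions it adds $O(\sqrt{T\log\log T})$, which can erase the expert's guarantee. We give a deterministic, anytime strategy that improves all three cases together. For curved functions, the expert's bound keeps coefficient one and the additive term does not depend on $T$. For general convex functions, the strategy inherits any monotone regret bound within a factor $1+\epsilon$, or the best of $K$ such bounds within a factor $O(\log K)$, plus a constant. The idea is to launch an expert only when its overhead has become affordable, and to discard it once its curvature assumption is refuted. The results extend to composite losses. We also prove that the factor $\log K$ is optimal, that the delayed launches are necessary, and that deterministic meta-algorithms using only linearized losses cannot avoid $\log\log T$.

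## 1. Introduction

In online convex optimization (OCO), a learner picks a point $x_t$ in a convex set $\mathcal X\subset\mathbb R^d$ and then pays $f_t(x_t)$, where the convex function $f_t$ may be chosen adversarially. Its performance after $T$ rounds is measured by the regret
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$

The attainable regret depends on curvature. It is $O(\sqrt T)$ for convex functions (Zinkevich, 2003), $O(\frac1\lambda\log T)$ for $\lambda$-strongly convex functions, and $O(\frac d\alpha\log T)$ for $\alpha$-exp-concave functions (Hazan et al., 2007). Many algorithms do better on benign sequences, but they must be told the function class and its modulus. Universal algorithms remove this requirement.

The strategy USC of Zhang et al. (2022, 2025) does so in a black-box manner. It takes arbitrary pools $\mathcal A_{str},\mathcal A_{exp},\mathcal A_{con}$ of algorithms for the three classes and guarantees
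$$
\mathrm{Reg}_T\le
\begin{cases}
\min_{A\in\mathcal A_{str}}R(A,\hat\lambda)+O\big(\frac{\log\log T}{\lambda}\big)&\text{for $\lambda$-strongly convex functions},\\[2pt]
\min_{A\in\mathcal A_{exp}}R(A,\hat\alpha)+O\big(\frac{\log\log T}{\alpha}\big)&\text{for $\alpha$-exp-concave functions},\\[2pt]
\min_{A\in\mathcal A_{con}}R(A)+O\big(\sqrt{T\log\log T}\big)&\text{for convex functions}.
\end{cases}\tag{1}
$$
Here $R$ denotes an expert's regret bound, and $\hat\lambda,\hat\alpha$ are grid values within a factor two of the true moduli. We call the second term in each line the *overhead*.

Every overhead in (1) grows with $T$, and the last one can dominate. If a convex expert has regret $O(\log T)$, for instance because it receives good hints, (1) still gives only $O(\sqrt{T\log\log T})$. Later work recovers particular bounds for convex functions by designing the experts and the meta-algorithm together (Section 2.2). We show that a black-box solution exists. Throughout, $K=|\mathcal A_{con}|\ge1$ and $N=|\mathcal A_{str}|+|\mathcal A_{exp}|\ge2$.

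**Standard Online Convex Optimization.** Call a regret bound *monotone* if it does not increase when the sequence is restricted to an interval. For any $\epsilon\in(0,1]$, one strategy has the following properties at every horizon.

- For strongly convex functions, it inherits any monotone bound with overhead $O(\frac1\lambda\log\frac{NK}{\epsilon})$ (Theorem 1).
- For exp-concave functions, it does so with overhead $O(\frac1\alpha\log\frac{NK}{\epsilon})$ (Theorem 2).
- For convex functions, it inherits the best monotone bound within a factor $O(1+\log K)$, plus a constant. The factor is $1+\epsilon$ when $K=1$ (Theorem 3).

A variant removes $\log\log T$ from all three lines of (1) without any monotonicity condition (Theorem 4).

**Online Composite Optimization.** The guarantees persist when a fixed convex regularizer is added to every loss, and the weights retain a closed form (Theorem 5).

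**Lower Bounds.** We show that the factor $\log K$ and the dependence on $\log N$ are unavoidable. We also show that $\log\log T$ is the true price of giving the meta-algorithm only linearized losses, and that our delayed launching of experts cannot be dispensed with (Theorems 6–8).

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 treat the standard and composite settings, and Section 5 states the lower bounds. All proofs are in Section 6, and Section 7 concludes.

## 2. Related Work

### 2.1 Traditional Algorithms

For nonnegative smooth functions, define
$$L_T^*=\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x),\qquad V_T=\sum_{t=2}^T\max_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$
The following bounds hold up to additive terms that depend on neither $T$ nor the sequence.

- Convex functions: $O(\sqrt{L_T^*})$ (Zhang et al., 2019) and $O(\sqrt{V_T})$ (Chiang et al., 2012; with self-tuned step sizes, Y. Zhao et al., 2025).
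- Strongly convex functions: $O(\frac1\lambda\log(2+L_T^*))$ (Wang et al., 2020) and $O(\frac1\lambda\log(2+V_T))$ (Zhang et al., 2025).
- Exp-concave functions: $O(\frac d\alpha\log(2+L_T^*))$ (Orabona et al., 2012) and $O(\frac d\alpha\log(2+V_T))$ (Chiang et al., 2012).

Without smoothness, AdaGrad (Duchi et al., 2011) has regret at most $\sqrt2D_\infty Q_T$. Here $D_\infty$ is the $\ell_\infty$-diameter of $\mathcal X$ and $Q_T=\sum_{j=1}^d(\sum_t\max_x|\partial_jf_t(x)|^2)^{1/2}$. The quantities $L_T^*$, $V_T$ and $Q_T$ are all monotone.

### 2.2 Universal Algorithms

MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019) obtain universality through surrogate losses. Following USC, Yan et al. (2023, 2024), P. Zhao et al. (2025) and Yu and Zhao (2026) established gradient-variation bounds for all three classes. The best of these are optimal when iterated logarithms are treated as constants. P. Zhao et al. also give an anytime version whose pool of experts grows. Asgari (2026) and Yang et al. (2027) avoid the grid of experts, and the latter attain all three worst-case rates with no iterated logarithm.

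Several of these methods need only one gradient per round, so they are cheaper than USC and than our strategy. However, each proves specific bounds for a specific construction, and none inherits the bound of an arbitrary convex expert.

### 2.3 Combining Online Learners

The closest result on convex experts is due to Bhaskara et al. (2020). For linear losses, they combine $K$ learners with monotone bounds by doubling a regret budget and restarting. They lose a factor $O(K)$ deterministically, and $O(\log K)$ in expectation against an oblivious adversary. We borrow monotonicity and the budget scheme from them. Our Algorithm 2 is a deterministic counterpart of their randomized method. Applying such a combiner to all experts would multiply the logarithmic bounds as well, and would require monitoring the regret of the curved experts. Our strategy does neither.

Our meta-algorithm builds on several known ideas:

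- exponential weights for curved losses (Vovk, 1998);
- lowering the learning rate when the cumulative mixability gap exceeds a budget (van Erven et al., 2011; see van der Hoeven et al., 2018, for the gap of convex losses);
- sleeping experts (Freund et al., 1997);
- favouring one expert through the prior (Even-Dar et al., 2008; Sani et al., 2014).

The new ingredients are a prior that is re-centred whenever a modulus is refuted, and launch times tied to the regret of the convex experts.

## 3. Standard Online Convex Optimization

### 3.1 Preliminaries

The set $\mathcal X$ is compact and convex, each $f_t$ is convex and differentiable, and norms are Euclidean. The following assumptions are in force throughout, with $G$ and $D$ known.

**Assumption 1.** $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal X$.

**Assumption 2.** $\|x-y\|\le D$ for all $x,y\in\mathcal X$.

A function $f$ is *$\lambda$-strongly convex* if $f-\frac\lambda2\|\cdot\|^2$ is convex. It is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. Both properties persist when the modulus is decreased. We recall a standard fact.

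**Lemma 1.** *Under Assumption 1, a $\lambda$-strongly convex $f_t$ is $(\lambda/G^2)$-exp-concave.*

**Levels.** For $k=0,1,2,\dots$, let
$$B_k=2^kB_0,\qquad B_0=GD,\qquad \lambda_k=G^2/B_k,\qquad \alpha_k=1/B_k .$$
*Level $k$* consists of $N$ experts: each $A\in\mathcal A_{str}$ run with modulus $\lambda_k$, and each $A\in\mathcal A_{exp}$ run with modulus $\alpha_k$.

For a $\lambda$-strongly convex sequence, the *matched level* is the smallest $k$ with $\lambda_k\le\lambda$, and we write $\hat\lambda=\lambda_k$. For an $\alpha$-exp-concave sequence, the matched level and $\hat\alpha$ are defined in the same way. We have $\lambda\le2\hat\lambda$ whenever $\lambda\le2G/D$, which always holds if $D$ is the exact diameter. Likewise, $\alpha\le2\hat\alpha$ whenever $\alpha\le2/(GD)$.

**Regret of experts.** The candidate algorithms are deterministic and otherwise arbitrary. We write $R_{[s,t]}(A)$ for the actual regret on rounds $s,\dots,t$ of a fresh copy of $A$ launched in round $s$. It is zero if $s>t$. A modulus, when present, appears as a second argument.

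For $A\in\mathcal A_{con}$, a *certificate* is any number $U_{[s,t]}(A)\ge R_{[s,t]}(A)$ that is available after round $t$. The regret itself is a certificate. A cheaper one is the linearized regret of the copy's iterates $y_j$,
$$\max_{x\in\mathcal X}\sum_{j=s}^t\langle\nabla f_j(y_j),y_j-x\rangle ,$$
which takes running sums and one linear optimization. This is the quantity that standard analyses of first-order methods bound. Define
$$\bar R_T(A)=\max\Big\{0,\max_{1\le s\le t\le T}U_{[s,t]}(A)\Big\},\qquad \bar R_T^*=\min_{A\in\mathcal A_{con}}\bar R_T(A).$$
Every nonnegative monotone bound on the certificate is an upper bound on $\bar R_T(A)$. The strategy does not need to know this bound.

### 3.2 Motivations

For $\alpha_k$-exp-concave losses, exponential weights with learning rate $1/B_k$ has overhead $B_k\ln(1/\pi)$ against an expert of prior mass $\pi$. A fixed prior on $\log T$ levels therefore costs $B_k\log\log T$ on some level.

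Suppose, however, that we use the rate $1/B_m$ and observe a positive mixability gap. This proves that the losses are not $\alpha_m$-exp-concave, so level $m$ is no longer needed. We can then halve the rate and re-centre the prior, so that level $k\ge m$ always has mass of order $2^{m-k}$. The resulting overhead is of order $B_m(1+k-m)\le B_k$. Linearized losses cannot supply such a refutation, because they carry no information about curvature.

For general convex losses, the overhead against a convex expert is of order $B_m$. The index $m$ can only rise while some level $k\ge m$ is running. We therefore launch level $k$ only after every convex algorithm has shown a certificate above $B_{k-1}$. This keeps $B_m$ proportional to $\bar R_T^*$. The delay costs level $k$ little, since our own regret before its launch is only of order $B_k$.

### 3.3 Our Universal Strategy

The meta-algorithm combines the levels with $J\ge1$ *anchors*, which are experts that are active in every round. It takes numbers $1\ge\epsilon_0\ge\epsilon_1\ge\dots>0$ and launch times $\tau_k\in\{1,2,\dots,\infty\}$, which may be announced online. At index $m$, its unnormalized prior is
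$$
\pi_m^i=\begin{cases}1/J&\text{if $i$ is an anchor},\\ \epsilon_k2^{m-k}/N&\text{if $i$ belongs to level $k\ge m$}.\end{cases}
$$

> **Algorithm 1 (meta-algorithm).** Set $m=0$, $\Delta=0$, and $S^i=0$ for every expert. In round $t$:
>
> 1. Launch each level $k$ with $\tau_k=t$. The active set $\mathcal E_t$ consists of the anchors and the launched experts of levels $k\ge m$.
> 2. Receive $x_t^i$ for $i\in\mathcal E_t$. Play $x_t=\sum_{i\in\mathcal E_t}p_t^ix_t^i$, where $p_t$ is the distribution on $\mathcal E_t$ with $p_t^i\propto\pi_m^i\exp(S^i/B_m)$.
> 3. Pass $f_t$ to the active experts. Compute $q_t^i=f_t(x_t)-f_t(x_t^i)$ and the gap
> $$\delta_t=\max\Big\{0,\;B_m\ln\sum_{i\in\mathcal E_t}p_t^i\exp(q_t^i/B_m)\Big\}.$$
> 4. Add $q_t^i$ to the score $S^i$ for each $i\in\mathcal E_t$, and add $\delta_t$ to $\Delta$.
> 5. If $\Delta>(\epsilon_m+\ln J)B_m$, increase $m$ by one and reset $\Delta=0$.

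The second component builds a single anchor from $\mathcal A_{con}$ and supplies the launch times.

> **Algorithm 2 (anchor and launch times).** Set $\tau_0=1$.
>
> *If $K=1$:* the anchor is one copy of $A$, never restarted, and $\tau_{k+1}=1+\min\{t:U_{[1,t]}(A)>B_k\}$.
>
> *If $K\ge2$:* keep $K$ slots and proceed in epochs. Epoch $k$ starts in round $\tau_k$. At its start, all $K$ algorithms are alive, and each holds one slot containing a fresh copy of itself. In each round $t$, output the average of the $K$ slots' predictions. After the round, while some copy in a slot has a certificate above $B_k$:
>
> 1. Declare that copy's algorithm dead, and stop all of its copies.
> 2. If no algorithm is alive, end the epoch and set $\tau_{k+1}=t+1$.
> 3. Otherwise, give the freed slots, one at a time, to a live algorithm holding the fewest slots. Each such slot starts a fresh copy in round $t+1$.

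Our *universal strategy with staged launches* (USL) is Algorithm 1 with this anchor ($J=1$), these launch times, and $\epsilon_k=\epsilon/24$ for a chosen $\epsilon\in(0,1]$.

USL does not use $T$. By Lemma 4 below, it runs at most $K+N(1+\log_2\max\{1,2\bar R_T^*/(GD)\})$ experts at a time. With the exact or linearized certificate, this is $O(K+N\log T)$ at worst, as for USC.

### 3.4 Strongly Convex Functions

Define
$$\Gamma=7+2\ln K+\ln(N/\epsilon).$$

**Theorem 1.** *If the functions are $\lambda$-strongly convex and $k$ is the matched level, then for every $T$, USL satisfies*
$$\mathrm{Reg}_T\le\min_{A\in\mathcal A_{str}}R_{[\tau_k,T]}(A,\hat\lambda)+\frac{\Gamma G^2}{\hat\lambda}.$$

**Remark.** The first term is the regret of a single uninterrupted run on a suffix of the sequence, so any monotone bound $R(A,\hat\lambda)\ge 0$ dominates it. The overhead does not depend on $T$, and no lower bound on $\lambda$ is needed.

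### 3.5 Exp-concave Functions

**Theorem 2.** *If the functions are $\alpha$-exp-concave and $k$ is the matched level, then for every $T$, USL satisfies*
$$\mathrm{Reg}_T\le\min_{A\in\mathcal A_{exp}}R_{[\tau_k,T]}(A,\hat\alpha)+\frac{\Gamma}{\hat\alpha}.$$

### 3.6 General Convex Functions

**Theorem 3.** *For every convex sequence and every $T$, USL satisfies*
$$\mathrm{Reg}_T\le3(2+\ln K)\Big(2\min_{A\in\mathcal A_{con}}\bar R_T(A)+GD\Big).$$
*If $\mathcal A_{con}=\{A\}$, it also satisfies*
$$\mathrm{Reg}_T\le R_{[1,T]}(A)+\epsilon\bar R_T(A)+GD .$$

**Remark.** Unlike the last line of (1), these bounds grow only as fast as the expert's own. For $K\ge2$, one cannot replace $\bar R_T$ by the regret at time $T$ alone. Indeed, take losses $\pm x$ on $[-1,1]$ with random signs. One of the two constant experts $\pm1$ ends with zero regret, whereas every learner has expected regret $\Omega(\sqrt T)$.

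Substituting the monotone bounds of Section 2.1 into Theorems 1–3 gives an example.

**Corollary 1.** *Let the functions be nonnegative and smooth. Let the pools consist of the algorithms of Section 2.1, with certificates obeying the bounds listed there (as the exact regret does). Then, up to additive terms independent of $T$ and the sequence, the regret of USL is*

- *$O(\frac1\lambda\log(2+\min\{L_T^*,V_T\}))$ for $\lambda$-strongly convex functions with $\lambda\le 2G/D$;*
- *$O(\frac d\alpha\log(2+\min\{L_T^*,V_T\}))$ for $\alpha$-exp-concave functions with $\alpha\le2/(GD)$;*
- *$O(\min\{\sqrt{L_T^*},\sqrt{V_T},D_\infty Q_T\})$ for convex functions.*

*No iterated logarithm is hidden in these bounds.*

### 3.7 Extensions

Algorithm 1 can also be used exactly as USC is, with every expert running from round 1. This needs no certificates, restarts or monotonicity. Fix $k_{\max}$, for example $\lceil\log_2T\rceil$. Set $\tau_k=1$ for $k\le k_{\max}$ and $\tau_k=\infty$ otherwise, and take the $K$ convex algorithms as the anchors, so that $J=K$.

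**Theorem 4.** *In this configuration, let $A\in\mathcal A_{con}$. If the sequence is strongly convex or exp-concave with matched level $k\le k_{\max}$, let $E$ be any expert of that level, so that $B_k=G^2/\hat\lambda$ or $B_k=1/\hat\alpha$, respectively. The bounds involving $A$ hold for every convex sequence.*

*(a) With $\epsilon_j=1$ for all $j$,*
$$
\begin{aligned}
\mathrm{Reg}_T&\le R_{[1,T]}(E)+(6+2\ln K+\ln N)B_k,\\
\mathrm{Reg}_T&\le R_{[1,T]}(A)+6(1+\ln K)GD+5D\sqrt{(1+\ln K)\textstyle\sum_{t=1}^T\|\nabla f_t(x_t)\|^2}.
\end{aligned}
$$

*(b) With $K=1$ and $\epsilon_j=4^{-j}$,*
$$\mathrm{Reg}_T\le R_{[1,T]}(E)+7GD+(\ln N+k\ln4)B_k,\qquad \mathrm{Reg}_T\le R_{[1,T]}(A)+7GD .$$

**Remark.** Part (a) is (1) with every $\log\log T$ removed. In part (b), all three overheads are independent of $T$, at the price of the factor $k=\log_2(B_k/(GD))$ for curved functions.

Function values are not essential. They can be replaced by one more gradient per active expert.

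**Proposition 1.** *Keep the moduli $\lambda_k,\alpha_k$, multiply every $B_k$ by 12, and use*
$$q_t^i=\tfrac12\Big\langle\nabla f_t(x_t)+\nabla f_t\big(\tfrac{x_t+x_t^i}{2}\big),\;x_t-x_t^i\Big\rangle$$
*in Algorithm 1. Then Theorems 1–4 hold with their additive terms multiplied by at most 12. The coefficients of $R$ and $\bar R_T$ are unchanged.*

## 4. Online Composite Optimization

Now the loss in round $t$ is $f_t+r$, where $r$ is a known continuous convex function with $0\le r\le C$ on $\mathcal X$. All regrets and certificates refer to $f_t+r$. Assumption 1 and the curvature conditions refer to $f_t$ alone, so $f_t+r$ need not be exp-concave.

Zhang et al. (2025) observed that $r(x_t^i)$ is known before the weights are chosen, and exploited this by solving a fixed-point equation in each round. The same observation gives us a closed form. In Algorithm 1, use
$$p_t^i\propto\pi_m^i\exp\big((S^i-r(x_t^i))/B_m\big),$$
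and add $q_t^i+r(x_t)-r(x_t^i)$ to $S^i$. The formulas for $q_t^i$ and $\delta_t$ are unchanged and involve only $f_t$.

**Theorem 5.** *With this modification, Theorems 1–3 hold for the composite regret when $GD$ is replaced by $GD+C$, including in the definition of $B_0$. Theorem 4 holds as stated and does not use $C$.*

**Remark.** For example, taking the composite algorithm of Scroccaro et al. (2023) as the convex expert gives universal $O(1+\sqrt{V_T})$ regret for smooth convex $f_t$. The composite strategy of Zhang et al. (2025) does not guarantee this.

## 5. Lower Bounds

An *aggregator* knows $T$, sees the experts' predictions, and may then play any point of $\mathcal X$. As in the upper bounds, the experts are arbitrary.

The first result applies to every learner, including randomized ones and those that delay or restart experts.

**Theorem 6.** *Let $n,M\ge1$ be integers, $T=2nM^2$ and $\mathcal X=[-1,1]^n$. Consider the $2^n$ experts that each predict a fixed vertex. There are two distributions over loss sequences, both with $G=2$, with the following properties.*

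*(a) Under the first, the losses are linear and every learner has $\mathbb E\,\mathrm{Reg}_T\ge nM/2$. In every realization, some expert has regret at most $4M$ on all intervals.*

*(b) Under the second, the losses are $\frac1{32M}$-exp-concave and every learner has $\mathbb E\,\mathrm{Reg}_T\ge3nM/8$. In every realization, some expert has regret at most $4M+nM/8$ on all intervals.*

**Remark.** Letting $M\to\infty$ in (a) shows that the factor in Theorem 3 must be at least $\lfloor\log_2K\rfloor/8$. By (b), the overhead in Theorem 2 must be $\Omega(\frac1\alpha\log N)$ for large $N$.

**Theorem 7.** *Let $\mathcal X=[0,1]$, $G=2$ and $n\ge5$. Give the experts $E^1,\dots,E^n$ labels $\mu_1,\dots,\mu_n\in(0,\frac14]$, and let $T\ge n^3/\min_i\mu_i^2$. Consider a deterministic aggregator, and suppose that either*

*(a) it learns only $f_t(x_t)$ and $\nabla f_t(x_t)$ about $f_t$, or*

*(b) it sees all of $f_t$, and the labels are equal.*

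*Then there are an index $i$ and an instance with $\mu_i$-strongly convex losses on which*
$$\mathrm{Reg}_T\ge R_{[1,T]}(E^i)+\frac{\ln(n/4)}{2\mu_i}.$$

**Remark.** In (a), take as labels the $\Theta(\log T)$ points of a ratio-two grid in $[T^{-1/4},\frac14]$. For large $T$, this gives overhead $\Omega(\frac1\lambda\log\log T)$ at some grid value $\lambda$. Thus the first line of (1) is optimal for meta-algorithms on linearized losses, and our additional queries are needed. Part (b) shows that the term $B_k\ln N$ in Theorem 4(a) is optimal up to a constant.

**Theorem 8.** *Let $c\ge1$, $0<\lambda\le\frac1{80c}$ and $T\ge\lambda^{-6}$. Let $\mathcal X=\mathrm{conv}\{0,e_1,\dots,e_T\}\subset\mathbb R^T$, $G=2$ and $D=\sqrt2$. Suppose that a deterministic aggregator of two experts, which sees all of $f_t$, guarantees*
$$\mathrm{Reg}_T\le c\,(\bar R_T(E^1)+GD)$$
*on all convex instances, with the exact or linearized certificate. Then on some $\lambda$-strongly convex instance,*
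$$\mathrm{Reg}_T\ge R_{[1,T]}(E^2)+\frac1{2\lambda}\ln\frac1{80c\lambda}.$$

**Remark.** At $\lambda=T^{-1/6}$, this overhead is $\Omega(\frac1\lambda\log T)$. Hence no deterministic strategy satisfying Theorem 3 can satisfy Theorem 1 with $R_{[1,T]}$ in place of $R_{[\tau_k,T]}$. The theorem also shows that the factor $k$ in Theorem 4(b) is necessary.

## 6. Analysis

### 6.1 Proof of Lemma 1

Let $\phi$ be the restriction of $f_t$ to a segment, parametrized by arc length, and let $\alpha=\lambda/G^2$. Then $\phi'$ is continuous, $|\phi'|\le G$, and $\phi'(s')-\phi'(s)\ge\lambda(s'-s)$ for $s'>s$. The continuous function $\phi'e^{-\alpha\phi}$ therefore has lower right Dini derivative at least $(\lambda-\alpha\phi'^2)e^{-\alpha\phi}\ge0$. So it is nondecreasing, which means that $e^{-\alpha\phi}$ is concave. ∎

### 6.2 Supporting Lemmas

The lemmas of this subsection hold for any $B_0\ge GD$. Let $m_t$ be the index used in round $t$. Let $S_t^i$ be the score after round $t$, which is our excess loss over expert $i$ in the rounds where $i$ was active.

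**Lemma 2.** *Algorithm 1 has the following properties.*

*(a) $\delta_t\le D^2\|\nabla f_t(x_t)\|^2/(8B_{m_t})$.*

*(b) If all functions are $\alpha_k$-exp-concave, then $m_t\le k$ for all $t$.*

*(c) If $|\mathcal E_t|=1$, then $\delta_t=0$.*

*Proof.* (a) By convexity, $q_t^i\le u^i:=\langle\nabla f_t(x_t),x_t-x_t^i\rangle$. Under $p_t$, the numbers $u^i$ have mean zero and lie in an interval of length $D\|\nabla f_t(x_t)\|$. Hoeffding's lemma gives the claim.

(b) When $m_t=k$, concavity gives $\sum_ip_t^ie^{-f_t(x_t^i)/B_k}\le e^{-f_t(x_t)/B_k}$, so $\delta_t=0$. The index rises by one at a time and $\Delta$ is reset at each rise. Hence the index never passes $k$.

(c) Here $x_t=x_t^i$ for the only active expert, so $q_t^i=0$. ∎

**Lemma 3.** *Let*
$$\Lambda_m=\frac{B_0}4+\sum_{j=0}^m(3\epsilon_j+\ln J)B_j .$$
*For every $t$, each anchor $i$ satisfies*
$$S_t^i\le\Lambda_{m_t}+B_{m_t}\ln J,\tag{2}$$
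*and each expert $i$ of a level $k\ge m_t$ satisfies*
$$S_t^i\le\Lambda_k+B_k\ln(N/\epsilon_k).\tag{3}$$

*Proof.* Let $I_m$ contain the anchors and all experts of levels $k\ge m$, launched or not. Unlaunched experts have score zero. At index $m$, define
$$\Phi=\sum_{i\in I_m}\pi_m^ie^{S^i/B_m},\qquad\Psi=B_m\ln\Phi .$$
Initially $\Phi=1+\sum_k\epsilon_k2^{-k}\le1+2\epsilon_0$, so $\Psi\le2\epsilon_0B_0$.

*Score updates.* Step 4 multiplies the active part of $\Phi$ by $\sum_ip_t^ie^{q_t^i/B_m}\le e^{\delta_t/B_m}$ and leaves the rest unchanged. Since $\delta_t\ge0$, it raises $\Psi$ by at most $\delta_t$.

*Index changes.* Let $\Phi'$ and $\Psi'$ be the values after $m$ becomes $m+1$. Since $B_{m+1}=2B_m$ and $I_{m+1}\subset I_m$, the Cauchy–Schwarz inequality gives
$$
(\Phi')^2=\Big(\sum_{i\in I_{m+1}}\pi_{m+1}^ie^{S^i/(2B_m)}\Big)^2
\le\Phi\sum_{i\in I_{m+1}}\frac{(\pi_{m+1}^i)^2}{\pi_m^i}.
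$$
The last sum equals $1+4\sum_{k>m}\epsilon_k2^{m-k}\le1+4\epsilon_{m+1}$. Therefore
$$\Psi'=B_m\ln\big((\Phi')^2\big)\le\Psi+2\epsilon_{m+1}B_{m+1}.$$

*Total gap.* Consider the rounds up to $t$ that use index $j$. By Step 5, the gaps of all but the last of them sum to at most $(\epsilon_j+\ln J)B_j$. By Lemma 2(a), the last gap is at most $B_0^2/(8B_j)=2^{-j}B_0/8$. Summed over $j$, these last gaps contribute at most $B_0/4$.

Adding all contributions shows that $\Psi\le\Lambda_m$ after Step 4 of round $t$, where $m=m_t$. Each term of $\Phi$ is at most $\Phi$, so
$$S_t^i\le\Lambda_m+B_m\ln(1/\pi_m^i)\qquad\text{for all }i\in I_m .$$
For an anchor, this is (2). For an expert of level $k=m+n$, put $\ell=\ln(N/\epsilon_k)\ge\ln2$. Then
$$B_m\ln(1/\pi_m^i)=2^{-n}B_k(\ell+n\ln2)\le2^{-n}(1+n)B_k\ell\le B_k\ell .$$
Since $\Lambda_m\le\Lambda_k$, this proves (3). ∎

**Lemma 4.** *Let $h=2+\ln K$. Algorithm 2 has the following properties.*

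*(a) If $t<\tau_{k+1}$, the anchor's regret on $[1,t]$ is at most $\frac52hB_k$.*

*(b) If $\tau_k\le T$, then $B_k\le\max\{B_0,2\bar R_T^*\}$.*

*Proof.* (a) One round increases the regret of any copy by at most $B_0$. If $K=1$, then either $t=1$ or $U_{[1,t-1]}(A)\le B_k$. So the regret is at most $B_k+B_0\le2B_k$.

Now let $K\ge2$, and consider epoch $j$, truncated at round $t$. Every copy has regret at most $B_j$ before its last round, and hence at most $B_j+B_0$ over its lifetime.

The numbers of slots held by live algorithms differ by at most one. This is true at the start of the epoch, and the reassignment rule preserves it. So an algorithm that dies while $n$ are alive frees at most $\lceil K/n\rceil$ slots. The epoch thus uses at most
$$K+\sum_{n=2}^K\lceil K/n\rceil\le Kh$$
copies.

Fix $x\in\mathcal X$. By Jensen's inequality, the anchor's excess loss over $x$ in the epoch is at most $1/K$ times the sum of the copies' excess losses over $x$. It is therefore at most $h(B_j+B_0)$. Summing over $j\le k$ gives $h(2B_k+kB_0)\le\frac52hB_k$.

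(b) If $k\ge1$ and $\tau_k\le T$, then every $A\in\mathcal A_{con}$ has had a copy with certificate above $B_{k-1}$. Hence $\bar R_T^*>B_k/2$. ∎

### 6.3 Proof of Theorems 1 and 2

For USL, $J=1$ and $\epsilon_j=\epsilon/24$, so
$$\Lambda_m\le\frac{B_0}4+\frac{\epsilon B_m}4\le\frac{B_m}2.\tag{4}$$
Let $k$ be the matched level. In both theorems the functions are $\alpha_k$-exp-concave, by Lemma 1 in the strongly convex case. By Lemma 2(b), $m_t\le k$ for all $t$. Thus level $k$ is active in every round from $\tau_k$ on.

Let $t_0=\min\{\tau_k-1,T\}$. If $t_0\ge1$, then $k\ge1$. By Lemma 4(a), (2) and (4), our regret on $[1,t_0]$ is then at most
$$\tfrac52hB_{k-1}+\Lambda_k\le\big(\tfrac54h+\tfrac12\big)B_k .$$
For any expert $E$ of level $k$, (3) and (4) bound our regret on $[\tau_k,T]$ by
$$R_{[\tau_k,T]}(E)+\big(\tfrac12+\ln(24N/\epsilon)\big)B_k .$$
Both bounds also hold when the corresponding interval is empty. The regret on $[1,T]$ is at most the sum of the regrets on the two intervals. Finally,
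$$\tfrac54h+1+\ln(24N/\epsilon)\le\Gamma ,$$
and $B_k$ equals $G^2/\hat\lambda$ in Theorem 1 and $1/\hat\alpha$ in Theorem 2. ∎

### 6.4 Proof of Theorem 3

Let $k^*$ be the largest $k$ with $\tau_k\le T$. The index leaves a value $m$ only in a round with $\delta_t>0$. By Lemma 2(c), some level $k\ge m$ is active in that round, so $m\le k^*$. It follows that $m_T\le k^*+1$.

By (2), (4) and Lemma 4(b), our excess loss over the anchor is at most
$$\Lambda_{k^*+1}\le\frac{B_0}4+\frac{\epsilon B_{k^*}}2\le\epsilon\bar R_T^*+\frac34B_0 .$$
For $K=1$ the anchor is $A$ itself, which proves the second claim. For general $K$, Lemma 4 bounds the anchor's regret by $\frac52h(B_0+2\bar R_T^*)$. Since $h\ge2$ and $\epsilon\le1$, the sum of the two bounds is at most $3h(2\bar R_T^*+B_0)$. ∎

### 6.5 Proof of Theorem 4

As in Section 6.3, the matched level is never discarded, so it is active in every round.

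(a) Here $\Lambda_m\le(6+2\ln K)B_m$, and (3) gives the first bound. By (2), our excess loss over $A$ is at most $6(1+\ln K)B_m$ with $m=m_T$. This proves the second bound if $m=0$.

If $m\ge1$, the index has left the value $m-1$. Step 5 and Lemma 2(a) then give
$$(1+\ln K)B_{m-1}<\frac{D^2\sum_t\|\nabla f_t(x_t)\|^2}{8B_{m-1}} .$$
Hence $B_m\le D\big(\sum_t\|\nabla f_t(x_t)\|^2/(2+2\ln K)\big)^{1/2}$. The second bound follows because $6/\sqrt2\le5$.

(b) Here $\Lambda_m\le B_0/4+3B_0\sum_{j\ge0}2^{-j}\le7B_0$. Apply (2) and (3). ∎

### 6.6 Proof of Proposition 1

Drop the index $t$. Let $y=(x+x^i)/2$ and $u^i=\langle\nabla f(x),x-x^i\rangle$, so that
$$q^i=u^i/2+\langle\nabla f(y),x-y\rangle .$$
Since $x-y=y-x^i$, convexity gives
$$f(y)-f(x^i)\le\langle\nabla f(y),x-y\rangle\le f(x)-f(y)\le u^i/2 .$$
Hence $f(x)-f(x^i)\le q^i\le u^i$. So the scores still upper-bound our excess losses, and parts (a) and (c) of Lemma 2 remain true.

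For part (b), let $f$ be $\alpha$-exp-concave with $\alpha=\alpha_k$, which now equals $12/B_k$. Note that $|\alpha u^i|\le1$. We use the tangent inequality for $e^{-\alpha f}$ at $x$, and then $\ln(1+z)\le z-z^2/3$ for $|z|\le\frac12$:
$$f(x)-f(y)\le\frac1\alpha\ln\Big(1+\frac{\alpha u^i}2\Big)\le\frac{u^i}2-\frac{(u^i)^2}{B_k}.$$
With $z^i=u^i/B_k\in[-\frac1{12},\frac1{12}]$, we obtain $e^{q^i/B_k}\le e^{z^i-(z^i)^2}\le1+z^i$. Averaging under $p_t$ shows that $\delta_t=0$ at index $k$, so Lemma 2(b) holds.

The remaining proofs now apply with $B_0=12GD$. ∎

### 6.7 Proof of Theorem 5

The proof of Lemma 2 works for any distribution $p_t$, so the lemma is unchanged. In Lemma 3, only the score update needs a new argument.

Write $B=B_{m_t}$ and $w^i=\pi^i_{m_t}e^{S^i/B}$, and let $Z=\sum_{i\in\mathcal E_t}w^ie^{-r(x_t^i)/B}$. Since $e^{r/B}$ is convex,
$$e^{r(x_t)/B}\le\sum_{i\in\mathcal E_t}p_t^ie^{r(x_t^i)/B}=\frac1Z\sum_{i\in\mathcal E_t}w^i .$$
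After the update, the active part of $\Phi$ equals
$$e^{r(x_t)/B}\,Z\sum_{i\in\mathcal E_t}p_t^ie^{q_t^i/B}\le e^{\delta_t/B}\sum_{i\in\mathcal E_t}w^i .$$
So Lemma 3 holds, and with it Theorem 4.

Lemma 4 uses only that the losses are convex and that one round adds at most $B_0$ to a regret. Both hold for $f_t+r$ when $B_0=GD+C$. Sections 6.3 and 6.4 then apply without change. ∎

### 6.8 Proof of Theorem 6

Let $\sigma_t$ be independent uniform signs. Take $\mu=0$ for (a) and $\mu=1/(8M)$ for (b). In phase $j=1,\dots,n$, the loss is
$$f_t(x)=\sigma_tx(j)+\tfrac\mu2x(j)^2 ,$$
where $x(j)$ is the $j$-th coordinate. A phase ends when the sum of its signs reaches $\pm M$. After phase $n$, the losses are zero.

As a function of $x(j)$, each nonzero loss has second derivative $\mu$ and first derivative at most 2 in absolute value. So all losses are $\mu/4$-exp-concave.

Let $s_j$ be the sum of the signs of phase $j$ up to round $T$. Let $v$ be a vertex with $v(j)s_j=-|s_j|$ for all $j$.

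*The learner.* Each phase has expected length $M^2$. By Markov's inequality, all phases end by round $T$ with probability at least $\frac12$. The learner's expected loss is nonnegative, while the loss of $v$ is at most $-\sum_j|s_j|+\mu T/2$. Hence
$$\mathbb E\,\mathrm{Reg}_T\ge nM/2-\mu T/2 .$$

*The expert $v$.* Fix an interval $I$, and let $s_{I,j}$ be the sum of the signs of phase $j$ within $I$. The regret of $v$ on $I$ is at most
$$\sum_j\big(|s_{I,j}|+v(j)s_{I,j}\big)+\mu T/2 .$$
If phase $j$ ends in $I$, then $s_{I,j}$ is a suffix sum of that phase. It has the sign of $s_j$, so the $j$-th term vanishes. At most one other phase meets $I$, and for it $|s_{I,j}|\le2M$. The regret of $v$ on $I$ is thus at most $4M+\mu T/2$.

It remains to note that $\mu T/2$ equals $0$ in (a) and $nM/8$ in (b). ∎

### 6.9 Proof of Theorems 7 and 8

Both proofs use a Kraft-type inequality, in the spirit of the converse results of Vovk (1998) and the trade-offs of Even-Dar et al. (2008).

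Fix $\gamma\in(0,1)$ and $\mu_1,\dots,\mu_n\in(0,\frac14]$ with $n\ge2$, and let $\mu=\min_i\mu_i$. Consider the following game, started with $W_0^i=1$ for all $i$. In round $t$:

1. Among the indices with $W_{t-1}^i\ge\gamma$, the second smallest gets $z_t^i=1$. All other indices get $z_t^i=0$.
2. A deterministic player chooses $z_t\in[0,1]$.
3. A uniform sign $\sigma_t$ is drawn. We set $u_t^i=\sigma_t(z_t-z_t^i)$ and $W_t^i=W_{t-1}^i(1+2\mu_iu_t^i)$.

The game stops after the first round $\nu$ in which at most one index has $W_\nu^i\ge\gamma$, or at $\nu=T$ if this has not happened earlier.

**Lemma 5.** *If $W_\nu^i\le M_i$ for all $i$ and all sign sequences, then*
$$(1-\gamma)\sum_{i=1}^n\frac1{M_i}\le1+\frac{n\sum_iM_i}{\gamma^2\mu^2T}.$$

*Proof.* Each $W^i$ is a positive martingale with mean one. In every round, two indices with $W_{t-1}^i\ge\gamma$ sit at opposite endpoints of $[0,1]$. One of them has $|u_t^i|\ge\frac12$, so its squared increment is at least $\gamma^2\mu^2$. By the orthogonality of martingale increments,
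$$\gamma^2\mu^2\,\mathbb E\nu\le\sum_i\mathbb E\big[(W_\nu^i)^2\big]\le\sum_iM_i .$$
Markov's inequality gives $\Pr(\nu=T)\le\sum_iM_i/(\gamma^2\mu^2T)$.

Next, $1=\mathbb EW_\nu^i\le\gamma+M_i\Pr(W_\nu^i\ge\gamma)$ for each $i$. Therefore
$$(1-\gamma)\sum_i\frac1{M_i}\le\mathbb E\,\#\{i:W_\nu^i\ge\gamma\}\le1+n\Pr(\nu=T).\qquad∎$$

Since $\ln(1+y)\le y-y^2/4$ for $|y|\le\frac12$, we also have
$$\sum_{t=1}^\nu\Big(u_t^i-\frac{\mu_i}2(u_t^i)^2\Big)\ge\frac{\ln W_\nu^i}{2\mu_i}.\tag{5}$$

In both constructions below, the rounds after $\nu$ are padded. All experts predict $0$, and $f_t(x)=\frac\lambda2\|x\|^2$, where $\lambda$ is the modulus of the instance. Padding cannot decrease the aggregator's excess loss over any expert. Since the aggregator is deterministic, each sign sequence yields a fixed instance.

*Proof of Theorem 7.* Play the game with $\gamma=\frac12$. Expert $i$ predicts $z_t^i$, the aggregator's decision is $z_t$, and
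$$f_t(x)=\sigma_t(x-z_t)+\tfrac\lambda2(x-z_t)^2 .$$
In case (b), $\lambda$ is the common label. In case (a), the feedback is $f_t(z_t)=0$ and $f_t'(z_t)=\sigma_t$. So the play up to round $\nu$ does not depend on $\lambda$, and we may choose $\lambda$ afterwards.

Let $M$ be the largest value of $W_\nu^i$ over all indices and sign sequences. If $M<n/4$, Lemma 5 gives the contradiction
$$2<\frac n{2M}\le1+\frac{4n^2M}{\mu^2T}<2 .$$
So $W_\nu^i\ge n/4$ for some $i$ and some sign sequence. Take this sequence and $\lambda=\mu_i$. Then $f_t(z_t)-f_t(z_t^i)=u_t^i-\frac{\mu_i}2(u_t^i)^2$, and (5) proves the theorem. ∎

*Proof of Theorem 8.* Play the game with $n=2$, $\mu_1=\mu_2=\lambda$ and $\gamma=10c\lambda\le\frac18$. Then $z_t^1=0$ and $z_t^2=1$ in every round. Let $E^1$ predict $0$ and $E^2$ predict $e_t$. Put $z_t=\langle x_t,e_t\rangle\in[0,1]$ and
$$f_t(x)=\sigma_t(\langle x,e_t\rangle-z_t)+\tfrac\lambda2\|x-z_te_t\|^2 .$$
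This loss is $\lambda$-strongly convex, with gradient norm at most $1+\sqrt2\lambda\le2$. Moreover, $f_t(x_t)\ge0$ and $f_t(z_t^ie_t)=-u_t^i+\frac\lambda2(u_t^i)^2$. By (5), the aggregator's excess loss over $E^i$ is at least $\ln(W_\nu^i)/(2\lambda)$.

The gradient $\nabla f_t(0)$ equals $(\sigma_t-\lambda z_t)e_t$ for $t\le\nu$ and vanishes afterwards. Points of $\mathcal X$ have $\ell_1$-norm at most one. So the linearized regret of $E^1$ on any interval is at most $1+\lambda$, and the assumed guarantee gives $\mathrm{Reg}_T\le5c$. Since $E^1$ predicts a fixed point, the excess loss over $E^1$ is at most $\mathrm{Reg}_T$. Hence $W_\nu^1\le e^\gamma$ for every sign sequence.

Suppose that also $W_\nu^2\le1/(8\gamma)$ for every sign sequence. Apply Lemma 5 with $M_1=e^\gamma$ and $M_2=1/(8\gamma)$, noting that $M_1+M_2\le1/\gamma$. Using $T\ge\lambda^{-6}$ and $\lambda\le\gamma$, we obtain
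$$1+5\gamma\le(1-\gamma)(1+7\gamma)\le1+\frac2{\gamma^3\lambda^2T}\le1+2\gamma ,$$
which is impossible. So $W_\nu^2>1/(80c\lambda)$ for some sign sequence, and the theorem follows. ∎

## 7. Conclusion and Future Work

We have shown that black-box universality needs no overhead that grows with the horizon. One anytime strategy inherits monotone bounds for strongly convex and exp-concave functions with a constant additive term. It inherits monotone bounds for convex functions within a factor of optimal order in the number of experts.

Several questions remain. We do not know whether the terms $\ln K$ and $\ln(1/\epsilon)$ in $\Gamma$ are necessary. For strongly convex functions, our $\ln N$ lower bound covers only experts launched in round 1. Theorems 7 and 8 are proved only for deterministic aggregators. Finally, USL requires $G$ and $D$, and it would be useful to remove this requirement without changing the coefficient of the expert's regret.
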